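# SECOND-ORDER CONVEX ANALYSIS WITH RESPECT TO A MEASURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** To every finite Borel measure $\mu$ on $\mathbb R^n$ we attach a field of subspaces $L_\mu$. Suppose $\mu$ is absolutely continuous with respect to the curvature measure of a closed, proper, convex function. Then at $\mu$-almost every point, and for every relative interior subgradient, the second epi-derivative of the function is quadratic on $L_\mu$ and infinite elsewhere. The directions of finite curvature are thus independent of the function. This yields a rank-one theorem for the Hessian minors of every order of a finite convex function. It also yields a version of Alexandrov's theorem for arbitrary $\mu$, with expansions along Lipschitz parametrized surfaces tangent to $L_\mu$. As an application, every rectifiable varifold of locally bounded first variation in $\mathbb R^n$ is $\mathcal C^2$-rectifiable, with no assumption of integrality or of a lower bound on the density.

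**Keywords:** Convex analysis, second epi-derivatives, rank-one theorem, optimal transport, varifolds

**AMS Subject Classification:** 26B25, 49J52, 49Q15, 49Q22

## 1. Introduction

At Lebesgue almost every point, a finite convex function $f$ has a quadratic expansion, by Alexandrov [1], and its subgradient mapping has a linear one, by Mignot [2]. Rockafellar [3] proved that the two expansions hold at the same points, and went on to ask how much second-order behavior survives elsewhere. A natural tool for that question is the second epi-derivative $d^2f(x|v)$, which may take the value $\infty$. At almost every pair $(x,v)$ in the graph of $\partial f$, it is a quadratic form on some subspace and is infinite off that subspace [4]. The subspace is proper only over points that Alexandrov's theorem discards.

Our subject is the identification of this subspace. Almost everywhere along a smooth ridge it is the tangent space, whichever function produced the ridge. In general, though, curvature can be spread over sets that have no tangent spaces. We prove that the subspace still does not depend on the function. It is determined by the measure class of the curvature, obtained by projecting $n$-dimensional measure from the graph of $\partial f$ to the $x$-space (Theorems 3.2 and 4.3).

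For the singular part of the distributional Hessian, this independence is a case of Alberti's rank-one theorem [5]. That part sees only subspaces of codimension one. Our result covers every codimension and gives the corresponding statement for minors of every order (Corollary 3.3).

Every finite measure $\mu$ is absolutely continuous with respect to some curvature measure, so the theory applies to all of them. Each finite convex function has, at $\mu$-almost every $x$, a second-order expansion along a Lipschitz parametrized surface tangent to a subspace $L_\mu(x)$. The surface may depend on the function, but the subspace does not, and it cannot be enlarged (Theorem 4.5). This is a second-order counterpart to the theorem of Alberti and Marchese [6] on Lipschitz functions; see also [7].

Finally, a measure carried by a set of $\sigma$-finite $l$-dimensional measure is $\mathcal C^2$-rectifiable of dimension $l$ exactly when $\dim L_\mu\ge l$ almost everywhere (Theorem 5.2). It follows that rectifiable varifolds of locally bounded first variation are $\mathcal C^2$-rectifiable. Menne [8] proved this for integral varifolds. Santilli [9] proved it for real multiplicities when the mean curvature is bounded and the density is bounded below.

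Two ideas are borrowed. Defining tangent spaces of a measure through fields with controlled divergence goes back to Bouchitté, Buttazzo and Seppecher [10], and appears in [6] in terms of normal currents. Testing a positive tensor against the Hessian of an optimal transport potential is a device of Serre [11], who used it to estimate determinants. We use it to bound the Hessian of the conjugate potential from below, because such a bound survives passage to a singular limit.

## 2. Subspaces based on stresses

Throughout, $\mu$ is a finite Borel measure on $\mathbb R^n$. Only its null sets will matter, so Radon measures are covered after multiplication by a positive integrable weight. We write $\mathcal L^n$ for Lebesgue measure, $\mathcal H^l$ for Hausdorff measure, and $G_\#\mu$ for the image of $\mu$ under a map $G$. For matrices, $A\cdot B=\operatorname{tr}AB$, and inequalities are meant in the semidefinite sense. Note that $0\le A\le B$ implies $\operatorname{rge}A\subset\operatorname{rge}B$.

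If $h$ is convex and finite on an open set, then at almost every $z$ in that set
$$\partial h(z+e)\subset\nabla h(z)+\nabla^2h(z)e+o(|e|)\mathbb B, \tag{2.1}$$
where $\mathbb B$ is the unit ball and $\nabla^2h(z)$ is symmetric and positive semidefinite [3; Theorems 2.2, 2.8]. This pointwise Hessian is the density of the absolutely continuous part of the distributional Hessian. The latter is a positive semidefinite measure, so it dominates $\nabla^2h\,\mathcal L^n$.

Let $f$ be closed, proper and convex, and let $v\in\partial f(x)$. We call $f$ *epi-quadratic at $x$ for $v$, with domain $L$*, if the functions
$$w\mapsto\frac{f(x+\tau w)-f(x)-\tau\langle v,w\rangle}{\frac12\tau^2}$$
epi-converge as $\tau\searrow0$, and their limit $d^2f(x|v)$ is a quadratic form on the subspace $L$ and equals $\infty$ outside $L$. For epi-convergence we refer to [12].

The proximal mapping $J=J_f=(I+\partial f)^{-1}$ is nonexpansive. It is the gradient of the convex function $h_f=(f+\frac12|\cdot|^2)^*$, and its fibers are the convex sets $J^{-1}(x)=x+\partial f(x)$. The map $z\mapsto(Jz,z-Jz)$ is a bi-Lipschitz parametrization of $\operatorname{gph}\partial f$.

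**Proposition 2.1** [4]. *If $J$ is differentiable at $x+v$, where $v\in\partial f(x)$, then $R=\nabla J(x+v)$ is symmetric with $0\le R\le I$, and $f$ is epi-quadratic at $x$ for $v$ with domain $\operatorname{rge}R$.*

**Proof.** The properties of $R$ follow from nonexpansivity and [3; Theorem 2.8]. The parametrization shows that $\partial f$ is proto-differentiable at $x$ for $v$, the derivative having graph $\{(Ra,a-Ra)\mid a\in\mathbb R^n\}$. This is the subgradient graph of the function equal to $\frac12\langle(R^{-1}-I)w,w\rangle$ on $\operatorname{rge}R$, with the inverse taken there, and to $\infty$ elsewhere. Now apply [3; Theorem 4.1]. □

With $\omega$ the standard Gaussian density, we define the *curvature measure* of $f$ by
$$\nu_f=J_\#(\omega\mathcal L^n).$$
The weight serves only to make the mass finite. A Borel set $B$ is $\nu_f$-null exactly when the part of $\operatorname{gph}\partial f$ over $B$ is $\mathcal H^n$-null. Since $\partial f(B)=(I-J)(J^{-1}(B))$, we have
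$$\nu_f(B)=0\ \Longrightarrow\ \mathcal L^n(\partial f(B))=0. \tag{2.2}$$

We will use the standard monotonicity of Monge–Ampère measures [13; Chapter 2]: for finite convex functions $F,G$ and Borel sets $B$,
$$\mathcal L^n(\partial F(B))\le\mathcal L^n(\partial(F+G)(B)). \tag{2.3}$$
Taking $F=f+\frac12|\cdot|^2$ shows that $\nu_f\ll\nu_{f+g}$ when $f$ and $g$ are finite and convex. We also need the basic theorem of optimal transport.

**Theorem 2.2** (Brenier [14], McCann [15]). *Let $Z$ be an open ball and let $\mu$ have mass $\mathcal L^n(Z)$. There is a finite convex function $h$ on $Z$ with $(\nabla h)_\#(\mathcal L^n|_Z)=\mu$, and $\nabla h$ is unique almost everywhere.*

**Corollary 2.3.** *For every $\mu$ there is a Lipschitz convex function $f$ on $\mathbb R^n$ with $\mu\ll\nu_f$.*

**Proof.** We may assume $\mu\ne0$. Take $Z$ and $h$ as in Theorem 2.2, and put $f(x)=\sup_{z\in Z}\{\langle x,z\rangle-h(z)\}$. This function is finite and Lipschitz, because $Z$ is bounded and $h$ is bounded below. Wherever $\nabla h(z)$ exists we have $z\in\partial f(\nabla h(z))$. Hence $(\nabla h)^{-1}(B)\subset\partial f(B)$, and (2.2) applies. □

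We now define the subspaces attached to $\mu$. By a *stress* we mean a finite Borel measure $T$ on $\mathbb R^n$, with values in the symmetric positive semidefinite matrices, for which there is a constant $c(T)$ such that
$$\int\nabla^2\varphi\cdot dT\le c(T)\operatorname{Lip}\varphi\quad\text{for all smooth, convex, Lipschitz }\varphi. \tag{2.4}$$
Condition (2.4) holds whenever the distributional divergence of $T$ is a finite measure. To see this, test the divergence against $\chi(\cdot/r)\nabla\varphi$, where $\chi\ge0$ is a cutoff equal to $1$ near the origin, and use Fatou's lemma as $r\to\infty$.

Let $T_\mu$ denote the density of the part of $T$ that is absolutely continuous with respect to $\mu$.

**Proposition 2.4.** *There is a Borel field of subspaces $L_\mu$, unique up to $\mu$-null sets, such that $\operatorname{rge}T_\mu\subset L_\mu$ holds $\mu$-a.e. for every stress $T$, with equality for some stress. If $\mu'\ll\mu$, then $L_{\mu'}=L_\mu$ holds $\mu'$-a.e.*

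**Proof.** Choose stresses $T^i$ along which $\int\operatorname{rank}T^i_\mu\,d\mu$ tends to its supremum over all stresses. For sufficiently small $\varepsilon_i>0$, the sum $T=\sum\varepsilon_iT^i$ is a stress. It attains the supremum, since $T_\mu\ge\varepsilon_iT^i_\mu$. For any other stress $T'$, comparison of $T$ with $T+T'$ gives $\operatorname{rge}T'_\mu\subset\operatorname{rge}T_\mu$ a.e. We can therefore take $L_\mu=\operatorname{rge}T_\mu$, and uniqueness is immediate.

If $\mu'\ll\mu$, every stress satisfies $T_\mu=(d\mu'/d\mu)\,T_{\mu'}$ at $\mu'$-almost every point, with a positive factor. This proves the last assertion. □

Every convex function supplies a stress of its own, which gives one half of our main result.

**Proposition 2.5.** *For closed, proper, convex $f$, one has $\operatorname{rge}\nabla J(z)\subset L_{\nu_f}(Jz)$ for almost every $z$.*

**Proof.** Put $T=J_\#(\omega\nabla J\,\mathcal L^n)$. For a smooth vector field $X$ with compact support,
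$$\int\nabla X\cdot dT=\int\operatorname{div}(X\circ J)\,\omega\,dz=-\int\langle X\circ J,\nabla\omega\rangle\,dz.$$
Thus $\operatorname{div}T$ is a finite measure, and $T$ is a stress. It is absolutely continuous with respect to $\nu_f$. If $\Pi(x)$ is the orthogonal projection on $L_{\nu_f}(x)^\perp$, it follows that
$$0=\int\Pi\cdot dT=\int\Pi(Jz)\cdot\nabla J(z)\,\omega(z)\,dz.$$
Both matrices in the last integral are positive semidefinite, so $\Pi(Jz)\nabla J(z)=0$ a.e. □

## 3. Rank properties based on optimal transport

The opposite inclusion says that any stress, however unrelated to $f$, forces $f$ to have finite curvature in the directions of its range. The proof smooths the measure and then solves a new transport problem, instead of smoothing $f$.

**Proposition 3.1.** *Let $f$ be closed, proper and convex, let $Z$ be an open ball, and let $\mu=J_\#(\mathcal L^n|_Z)$. Then $L_\mu(Jz)\subset\operatorname{rge}\nabla J(z)$ for almost every $z\in Z$.*

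**Proof.** Choose a stress $T$ with $\operatorname{rge}T_\mu=L_\mu$, and put $P=T_\mu/(1+\operatorname{tr}T_\mu)$. Then $P$ is bounded, its range is $L_\mu$, and $P\mu\le T$. Let $\rho_k$ be an even, nonnegative mollifier supported in $k^{-1}\mathbb B$. Define
$$m_k=\rho_k*\mu,\qquad P_k=\frac{\rho_k*(P\mu)}{m_k}\quad\text{on }\{m_k>0\}.$$
Theorem 2.2 provides convex functions $h_k$ on $Z$ whose gradients carry $\mathcal L^n|_Z$ to $m_k\mathcal L^n$. Put $\widetilde P_k=P_k\circ\nabla h_k$, which is defined a.e. on $Z$.

We first check that, along a subsequence,
$$\nabla h_k\to J\quad\text{and}\quad\widetilde P_k\to P\circ J\quad\text{in }L^1(Z). \tag{3.1}$$
The supports of the $m_k$ lie in one bounded set, so the $h_k$ are uniformly Lipschitz. After constants are added, a subsequence converges uniformly to a convex function. The gradients then converge boundedly a.e., and their limit carries $\mathcal L^n|_Z$ to $\mu$. By uniqueness in Theorem 2.2, this limit is $J=\nabla h_f$.

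For the second convergence, take a continuous matrix function $G$ with compact support, and form $G_k$ from $G$ as $P_k$ was formed from $P$. Then $G_k-G\to0$ uniformly on $\{m_k>0\}$, so $G_k\circ\nabla h_k\to G\circ J$ in $L^1(Z)$. Moreover,
$$\int_Z|(P_k-G_k)\circ\nabla h_k|\,dz=\int|\rho_k*((P-G)\mu)|\,dx\le\int|P-G|\,d\mu=\int_Z|(P-G)\circ J|\,dz.$$
Such functions $G$ are dense in $L^1(\mu)$, and (3.1) follows.

Next consider the conjugates
$$f_k(x)=\sup_{z\in Z}\{\langle x,z\rangle-h_k(z)\}.$$
They are finite and convex, with Lipschitz constant at most $b=\sup_{z\in Z}|z|$. Because $m_k\mathcal L^n$ is absolutely continuous, for almost every $z\in Z$ the expansion (2.1) holds both for $h_k$ at $z$ and for $f_k$ at $x=\nabla h_k(z)$. Inserting the two expansions in the relation $z+e\in\partial f_k(\nabla h_k(z+e))$, valid for almost every small $e$, gives
$$\nabla^2f_k(x)\,\nabla^2h_k(z)=I. \tag{3.2}$$

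Put $a_k(z)=P_k(x)\cdot\nabla^2f_k(x)\ge0$, again with $x=\nabla h_k(z)$. The distributional Hessian dominates the pointwise one, so $\rho_k*\nabla^2f_k\le\nabla^2(\rho_k*f_k)$. Hence
$$\begin{aligned}\int_Za_k\,dz&=\int[\rho_k*(P\mu)]\cdot\nabla^2f_k\,dx=\int(\rho_k*\nabla^2f_k)\cdot P\,d\mu\\&\le\int\nabla^2(\rho_k*f_k)\cdot dT\le b\,c(T).\end{aligned} \tag{3.3}$$
For symmetric matrices $Q\ge0$ and $A>0$ one has $Q\le(Q\cdot A)A^{-1}$, because $A^{1/2}QA^{1/2}$ is bounded by its trace times $I$. In view of (3.2), this gives
$$\widetilde P_k\le a_k\nabla^2h_k\quad\text{a.e. on }Z. \tag{3.4}$$

It remains to pass to the limit in (3.4). Fix $K>0$, and let $\theta_k$ equal $1$ on $\{a_k\le K\}$ and $0$ elsewhere. A subsequence converges weak\* in $L^\infty(Z)$ to a function $\theta$ with $0\le\theta\le1$. By (3.3),
$$\mathcal L^n\{z\in Z\mid\theta(z)=0\}\le\int_Z(1-\theta)\,dz\le b\,c(T)/K. \tag{3.5}$$
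For $e\in\mathbb R^n$ and nonnegative $\psi\in\mathcal C_c^\infty(Z)$, inequality (3.4) yields
$$\int\psi\,\theta_k\langle\widetilde P_ke,e\rangle\,dz\le K\int\psi\langle\nabla^2h_k\,e,e\rangle\,dz\le-K\int\langle\nabla\psi,e\rangle\langle\nabla h_k,e\rangle\,dz.$$
By (3.1), we can take limits in the first and last integrals. Integrating by parts once more, as we may because $J$ is Lipschitz, we obtain
$$\theta\,(P\circ J)\le K\nabla J\quad\text{a.e. on }Z.$$
The required inclusion therefore holds a.e. on $\{\theta>0\}$. Since $K$ is arbitrary in (3.5), it holds a.e. on $Z$. □

**Theorem 3.2.** *For every closed, proper, convex function $f$ on $\mathbb R^n$,*
$$\operatorname{rge}\nabla J(z)=L_{\nu_f}(Jz)\quad\text{for almost every }z. \tag{3.6}$$
*Consequently, at $\mathcal H^n$-almost every $(x,v)\in\operatorname{gph}\partial f$, the function $f$ is epi-quadratic with domain $L_{\nu_f}(x)$.*

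**Proof.** The measure $\mu$ in Proposition 3.1 satisfies $\mu\ll\nu_f$. By Proposition 2.4, $L_\mu(Jz)=L_{\nu_f}(Jz)$ for almost every $z\in Z$. Exhausting $\mathbb R^n$ by balls gives one inclusion in (3.6), and Proposition 2.5 gives the other. The last assertion follows from Proposition 2.1. □

To compare this with the rank-one theorem, let $f$ be finite and recall how the minors of its Hessian are defined as measures. Let $R$ be a symmetric matrix with eigenvalues $r_i$ and orthonormal eigenvectors $e_i$. Let $D_j(R)$ be the operator on $\Lambda^j\mathbb R^n$ that multiplies $e_\alpha=\bigwedge_{i\in\alpha}e_i$, for $|\alpha|=j$, by
$$\prod_{i\in\alpha}(1-r_i)\prod_{i\notin\alpha}r_i. \tag{3.7}$$
For invertible $R$ this operator is $(\det R)\Lambda^j(R^{-1}-I)$. Put
$$M_j=J_\#(D_j(\nabla J)\mathcal L^n),\qquad\sigma_j=\operatorname{tr}M_j.$$
These are Radon measures, since $J^{-1}$ is locally bounded. When $f$ is of class $\mathcal C^2$, a change of variables gives $M_j=(\Lambda^j\nabla^2f)\mathcal L^n$. In general, the entries of $M_j$ are the $j\times j$ minors obtained by integrating $n$-forms over $\operatorname{gph}\partial f$, as in Alberti and Ambrosio [16]. In particular $\sigma_0=\mathcal L^n$, $M_1$ is the distributional Hessian, and $\sigma_n$ is the Monge–Ampère measure.

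**Corollary 3.3.** *Let $f$ be finite and convex, and let $1\le j\le n$. Let $\sigma_j^s$ be the part of $\sigma_j$ that is singular with respect to $\sigma_0+\dots+\sigma_{j-1}$. Then the corresponding part of $M_j$ is*
$$(\xi\otimes\xi)\,\sigma_j^s,$$
*where $\xi(x)$ is a simple unit $j$-vector spanning $L_{\nu_f}(x)^\perp$.*

*For two finite convex functions, singular parts of different orders are mutually singular. For equal orders, the two fields $\xi\otimes\xi$ agree almost everywhere with respect to any measure that is absolutely continuous with respect to both singular parts.*

**Proof.** Let $X_i$ be the set where $L_{\nu_f}$ has codimension $i$. By (3.6), at almost every $z\in J^{-1}(X_i)$ the matrix $R=\nabla J(z)$ has exactly $i$ zero eigenvalues, and its kernel is $L_{\nu_f}(Jz)^\perp$.

If $i>j$, all the products (3.7) vanish. If $i=j$, exactly one is nonzero, and $D_j(R)$ is a positive multiple of $\xi(Jz)\otimes\xi(Jz)$. Thus $\sigma_j$ is absolutely continuous with respect to $\nu_f$, is carried by $X_0\cup\dots\cup X_j$, and is equivalent to $\nu_f$ on $X_j$. It follows that $\sigma_j^s=\sigma_j|_{X_j}$, which proves the formula.

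Finally, if $\mu\ll\nu_f$ and $\mu\ll\nu_g$, then $L_{\nu_f}=L_\mu=L_{\nu_g}$ holds $\mu$-a.e. This gives both assertions about two functions. □

The case $j=1$ is Alberti's theorem [5] for gradients of convex functions. Another consequence is that the range of the derivative of an optimal transport map is determined by the target measure and the image point.

**Corollary 3.4.** *Let $h$ be closed, proper and convex. Let $\alpha\ll\mathcal L^n$ be a finite measure carried by $\operatorname{int}\operatorname{dom}h$, and let $\mu=(\nabla h)_\#\alpha$. Then $\operatorname{rge}\nabla^2h(v)=L_\mu(\nabla h(v))$ for $\alpha$-almost every $v$.*

**Proof.** Take $f=h^*$. Then $\mu\ll\nu_f$ by (2.2). The exceptional set in (3.6) has a null image under $I-J$, so (3.6) holds at $z=\nabla h(v)+v$ for $\alpha$-almost every $v$. When (2.1) also holds at $v$, the ranges of $\nabla^2h(v)$ and $\nabla J(z)$ both equal the projection, on the $x$-space, of the tangent space to $\operatorname{gph}\partial f$. Proposition 2.4 finishes the proof. □

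## 4. Generalized expansions based on a measure

Theorem 3.2 concerns almost all pairs $(x,v)$. Two observations will let us treat all relative interior subgradients at once. The first is a weak form of a disintegration theorem of Caravenna and Daneri [17], and it has a short direct proof.

**Proposition 4.1.** *Let $f$ be closed, proper and convex, and let $N$ be Lebesgue null. For $\nu_f$-almost every $x$, the set $J^{-1}(x)\setminus N$ is dense in $J^{-1}(x)$.*

**Proof.** Enlarge $N$ so that its complement is $\sigma$-compact. For a closed ball $B$ with rational center and radius, let $B'$ be the concentric closed ball of twice the radius. Consider the Borel set
$$A=J(B)\setminus J(B'\setminus N).$$
Every $x$ at which density fails belongs to one of these sets. It is therefore enough to show that $J^{-1}(A)$ is null. We already know that $J^{-1}(A)\cap B'\subset N$.

For a closed ball $Z\supset B$, put $F_Z(x)=\max_{z\in Z}\{\langle x,z\rangle-h_f(z)\}$. The set $\partial F_Z(x)$ consists of the maximizers. When $x\in A$ it equals $J^{-1}(x)\cap Z$, because $J^{-1}(x)$ is the set of unconstrained maximizers and it meets $B$.

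Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)B+\varepsilon Z\subset B'$. The fibers of $J$ are convex, so
$$\partial[(1-\varepsilon)F_B+\varepsilon F_Z](A)\subset J^{-1}(A)\cap B'\subset N.$$
By (2.3), $\varepsilon^n\mathcal L^n(J^{-1}(A)\cap Z)=0$. This holds for all $Z\supset B$, as required. □

**Proposition 4.2.** *Let $C$ be a relatively open convex set in a finite-dimensional space. For $c\in C$, let $\varphi_c$ be closed, convex and nonnegative, with $\varphi_c(x)=0$. Assume these functions have a common effective domain, on which their values are affine in $c$. If $\varphi_c$ is epi-quadratic at $x$ for $0$ with a fixed domain $L$ for a dense set of $c$, then it is so for every $c\in C$. Moreover, $d^2\varphi_c(x|0)(w)$ is concave in $c$ for each $w\in L$.*

**Proof.** Fix $c\in C$ and $\varepsilon\in(0,1)$. For $c'\in C$ near $c$, both points $c\pm\varepsilon^{-1}(c'-c)$ lie in $C$. Nonnegativity at these two points gives
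$$(1-\varepsilon)\varphi_c\le\varphi_{c'}\le(1+\varepsilon)\varphi_c.$$
Let $q^-\le q^+$ be the lower and upper epi-limits of the second-order difference quotients of $\varphi_c$. Taking $c'$ in the dense set, we get
$$(1-\varepsilon)q^+\le d^2\varphi_{c'}(x|0)\le(1+\varepsilon)q^-.$$
Since $\varepsilon$ is arbitrary, $q^-=q^+$. This function is finite exactly on $L$, where it is a pointwise limit of quadratic forms and hence is quadratic. Concavity holds because a lower limit of affine functions of $c$ is concave. □

**Theorem 4.3.** *Let $f$ be closed, proper and convex, and let $\mu\ll\nu_f$. Then at $\mu$-almost every $x$, the function $f$ is epi-quadratic for every $v\in\operatorname{ri}\partial f(x)$, and*
$$\operatorname{dom}d^2f(x|v)=L_\mu(x).$$

**Proof.** Apply Proposition 4.1 to the exceptional set in (3.6). By Propositions 2.1 and 2.4, at $\mu$-almost every $x$ the conclusion holds for a dense set of $v\in\partial f(x)$. Now use Proposition 4.2 with $C=\operatorname{ri}\partial f(x)$ and $\varphi_v=f-f(x)-\langle v,\cdot-x\rangle$. □

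**Corollary 4.4.** *For every $\mu$ there is a Lipschitz convex function $f$ with the following property. For each finite convex $g$, including $g=0$, the sum $f+g$ is epi-quadratic with domain $L_\mu(x)$ at $\mu$-almost every $x$, for every $v\in\operatorname{ri}\partial(f+g)(x)$.*

**Proof.** Take $f$ from Corollary 2.3. Then $\mu\ll\nu_f\ll\nu_{f+g}$, and Theorem 4.3 applies. □

We can now extract an expansion of $g$ itself by differentiating with respect to its coefficient in the sum. No relation between $g$ and $\mu$ is assumed.

**Theorem 4.5.** *Let $\mu$ be a finite Borel measure and $g$ a finite convex function on $\mathbb R^n$. At $\mu$-almost every $x$ there is a Lipschitz map $\eta:L_\mu(x)\to\mathbb R^n$, with $\eta(w)=w+o(|w|)$, such that*
$$g(x+\eta(w))=g(x)+\langle v,\eta(w)\rangle+\tfrac12\langle A_vw,w\rangle+o(|w|^2)\quad\text{for every }v\in\partial g(x). \tag{4.1}$$
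*Here $A_v$ is a symmetric, positive semidefinite operator on $L_\mu(x)$ depending affinely on $v$. If $g$ has a locally Lipschitz gradient, one can take $\eta(w)=w$.*

*The subspaces are optimal. There is a Lipschitz convex function for which, at $\mu$-almost every $x$, no such expansion exists on any subspace not contained in $L_\mu(x)$.*

**Proof.** Take $f$ from Corollary 4.4. Fix a point $x$ at which that corollary applies to $f+\lambda g$ for all rational $\lambda>0$; these points have full $\mu$-measure. Write $L=L_\mu(x)$ and choose $v_0\in\operatorname{ri}\partial f(x)$. Consider the relatively open convex cone
$$C=\{(\lambda,\lambda v)\mid\lambda>0,\ v\in\operatorname{ri}\partial g(x)\}.$$
For $c=(\lambda,u)$, put
$$\ell_y(c)=\lambda[g(y)-g(x)]-\langle u,y-x\rangle,\qquad\varphi_c(y)=f(y)-f(x)-\langle v_0,y-x\rangle+\ell_y(c).$$
Since $\operatorname{ri}\partial(f+\lambda g)(x)=\operatorname{ri}\partial f(x)+\lambda\operatorname{ri}\partial g(x)$, Proposition 4.2 applies on $C$. We obtain quadratic forms $Q_c=d^2\varphi_c(x|0)$ on $L$ that are concave in $c$. By polarization, $c\mapsto Q_c$ is differentiable almost everywhere relative to $C$. Fix a point $c_0$ of differentiability, and write $F=\varphi_{c_0}$ and $Q_{c_0}(w)=\langle Bw,w\rangle$, with $B$ symmetric on $L$. Define
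$$\eta(w)=J_F(x+w+Bw)-x\qquad(w\in L).$$
This map is Lipschitz.

The functions $F_\tau=\tau^{-2}F(x+\tau\,\cdot)$ epi-converge to $q=\frac12d^2F(x|0)$. Their Moreau envelopes therefore converge uniformly on bounded sets [12; 7.37]. The envelopes are convex and differentiable, so their gradients converge in the same way, and hence so do the proximal mappings. Subtracting $\frac12|a-J_{F_\tau}(a)|^2$ from the envelope at $a$, we find that $F_\tau(J_{F_\tau}(a))\to q(J_q(a))$ uniformly on bounded sets as well.

For $w\in L$ and $a=w+Bw$, we have $J_q(a)=w$ and $J_{F_\tau}(a)=\eta(\tau w)/\tau$. Consequently
$$\eta(w)=w+o(|w|),\qquad F(x+\eta(w))=\tfrac12Q_{c_0}(w)+o(|w|^2). \tag{4.2}$$

Let $\tau_k\searrow0$, let $w_k\to w$ be unit vectors in $L$, and put $y_k=x+\eta(\tau_kw_k)$. For $d\in\operatorname{span}C$ and small real $s$, we have $c_0+sd\in C$. The lower inequality in epi-convergence for $\varphi_{c_0+sd}$, together with (4.2), gives
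$$\liminf_k\ s\,\frac{\ell_{y_k}(d)}{\frac12\tau_k^2}\ge Q_{c_0+sd}(w)-Q_{c_0}(w).$$
Divide by $s$ and let $s$ tend to zero from each side. It follows that $\ell_{y_k}(d)/\frac12\tau_k^2$ converges to the derivative of $c\mapsto Q_c(w)$ at $c_0$ in the direction $d$. That derivative is linear in $d$ and quadratic in $w$.

For $v\in\partial g(x)$ we may take $d=(1,v)$. Since the sequences were arbitrary, this proves (4.1). The resulting form is nonnegative because $\ell_y(1,v)\ge0$.

If $\nabla g$ is locally Lipschitz, the function $y\mapsto\ell_y(1,\nabla g(x))$ has gradient $O(|y-x|)$. Replacing $\eta(w)$ by $w$ then changes its value by $o(|w|^2)$.

Finally, an expansion (4.1) on a subspace makes $d^2g(x|v)$ finite on that subspace. Corollary 4.4 thus shows that $f$ itself proves optimality. □

## 5. Rectifiability based on rank

The subspaces $L_\mu$ detect second-order smoothness of the set carrying $\mu$. The link is provided by the following result on the kinks of convex functions.

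**Theorem 5.1** (Alberti [18]). *Let $f$ be finite and convex on $\mathbb R^n$, and let $1\le l<n$. Apart from an $\mathcal H^l$-null set, $\{x\mid\dim\partial f(x)\ge n-l\}$ is covered by countably many $l$-dimensional submanifolds of class $\mathcal C^2$.*

We call a measure *$\mathcal C^2$-rectifiable of dimension $l$* if it is absolutely continuous with respect to $\mathcal H^l$ and is carried by countably many such submanifolds. The standard facts on rectifiable sets and densities used below, as well as the area and coarea formulas, can be found in [19].

**Theorem 5.2.** *Let $1\le l\le n$, and let $\mu$ be carried by a Borel set $E$ of $\sigma$-finite $\mathcal H^l$ measure. Then $\dim L_\mu\ge l$ holds $\mu$-a.e. if and only if $\mu$ is $\mathcal C^2$-rectifiable of dimension $l$. In that case, for each $l$-dimensional $\mathcal C^1$ submanifold $M$, the subspace $L_\mu(x)$ is the tangent space to $M$ at $\mu$-almost every $x\in M$.*

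**Proof.** Suppose $\dim L_\mu\ge l$ a.e., and take $f$ from Corollary 2.3. After removing a $\mu$-null set from $E$, we can assume that $\mu$ and $\nu_f|_E$ are equivalent. By Theorem 3.2,
$$\operatorname{rge}\nabla J(z)=L_\mu(Jz)\quad\text{and}\quad\operatorname{rank}\nabla J(z)\ge l\quad\text{for a.e. }z\in J^{-1}(E). \tag{5.1}$$

Let $E'\subset E$ be a Borel set with $\mu(E')>0$. By (5.1), there are a coordinate $l$-plane $S$ and a Borel set $W\subset J^{-1}(E')$ of positive Lebesgue measure on which $\nabla J$ is injective on $S$. By Fubini's theorem, some translate of $S$ meets $W$ in positive $\mathcal H^l$ measure. The area formula shows that the image of this intersection under $J$ has positive $\mathcal H^l$ measure. Thus $E'$ contains a rectifiable set of positive $\mathcal H^l$ measure.

It follows that $\mu\ll\mathcal H^l$ and that $\mu$ vanishes on the purely unrectifiable part of $E$. Hence $\mu$ is carried by countably many $l$-dimensional $\mathcal C^1$ submanifolds. When $l=n$, this already proves the implication.

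Let $M$ be any $l$-dimensional $\mathcal C^1$ submanifold. At a density point $z$ of $J^{-1}(E\cap M)$ belonging to that set, the range of $\nabla J(z)$, when it exists, is contained in the tangent space to $M$ at $Jz$. By (5.1) the two spaces are equal a.e., which proves the assertion about tangent spaces.

By localizing, assume that $M$ is a $\mathcal C^1$ graph over an $l$-plane, and let $\pi$ be the orthogonal projection on that plane. Put
$$E_0=\{x\in E\cap M\mid\dim\partial f(x)<n-l\},\qquad W_0=J^{-1}(E_0).$$
These are Borel sets. The Lipschitz map $\pi\circ J$ has rank $l$ almost everywhere on $W_0$. Its nonempty level sets within $W_0$ are the convex sets $x+\partial f(x)$ with $x\in E_0$, and all of these are $\mathcal H^{n-l}$-null. The coarea formula forces $\mathcal L^n(W_0)=0$, so $\mu(E_0)=0$.

We conclude that $\dim\partial f(x)\ge n-l$ for $\mu$-almost every $x$. Since $\mu\ll\mathcal H^l$, Theorem 5.1 shows that $\mu$ is $\mathcal C^2$-rectifiable.

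Conversely, let $M$ be an $l$-dimensional $\mathcal C^2$ submanifold with tangent projections $\Pi_M$, and let $\chi\ge0$ be a $\mathcal C^1$ function with compact support in $M$. By the divergence theorem on $M$, the divergence of $\chi\Pi_M\mathcal H^l|_M$ is a finite measure. This tensor is therefore a stress. If $\mu\ll\mathcal H^l$, Proposition 2.4 shows that $L_\mu$ contains the tangent space $\mu$-a.e. on $\{\chi>0\}$. Countably many such sets carry a $\mathcal C^2$-rectifiable measure. □

For $l=n$, the theorem says that $L_\mu=\mathbb R^n$ exactly on the absolutely continuous part of $\mu$. For tensors whose divergence is a measure, absolute continuity under a full rank condition is due to De Philippis and Rindler [20], and first-order rectifiability under a rank condition is proved in [21]. Those results need no positivity. Positivity is what gives the second-order conclusion here.

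Recall that an *$l$-varifold* in an open set $\Omega\subset\mathbb R^n$ is a Radon measure $V$ on pairs $(x,S)$, where $x\in\Omega$ and $S$ is an $l$-dimensional subspace. Its projection on $\Omega$ is the weight $\|V\|$. Write $\Pi_S$ for the orthogonal projection on $S$. The varifold has *locally bounded first variation* if the distribution
$$\delta V(X)=\int\Pi_S\cdot\nabla X(x)\,dV(x,S)$$
is a vector-valued Radon measure on $\Omega$.

**Corollary 5.3.** *Let $V$ be an $l$-varifold of locally bounded first variation in $\Omega$, where $1\le l\le n$, and let*
$$E=\Big\{x\in\Omega\ \Big|\ \limsup_{r\searrow0}r^{-l}\|V\|(x+r\mathbb B)>0\Big\}.$$
*Then the restriction of $\|V\|$ to $E$ is $\mathcal C^2$-rectifiable of dimension $l$. In particular, if $V$ is rectifiable, with arbitrary real multiplicities, then $\|V\|$ is carried by countably many $l$-dimensional $\mathcal C^2$ submanifolds.*

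**Proof.** The set $E$ has $\sigma$-finite $\mathcal H^l$ measure by the density theorem for Radon measures. For nonnegative $\chi\in\mathcal C_c^\infty(\Omega)$, define
$$T(B)=\int_{\{x\in B\}}\chi(x)\Pi_S\,dV(x,S).$$
Then
$$\int\nabla X\cdot dT=\delta V(\chi X)-\int\langle X,\Pi_S\nabla\chi\rangle\,dV.$$
Hence $\operatorname{div}T$ is a finite measure and $T$ is a stress.

Let $\mu$ be the restriction of $\chi\|V\|$ to $E$. The density $T_\mu$ is an average of projections of rank $l$, so its rank is at least $l$. Theorem 5.2 applies to $\mu$, and countably many cutoffs cover $\Omega$. If $V$ is rectifiable, $E$ carries all of $\|V\|$. □

With $\mathcal C^1$ in place of $\mathcal C^2$, this is the rectifiability furnished by Allard's theorem [22]. For integral varifolds, Menne [8] also proves that the mean curvature of $V$ agrees almost everywhere with that of the covering manifolds. Corollary 5.3 makes no assertion about mean curvature.

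Theorem 5.2 also separates $L_\mu$ from the first-order bundle of [6]. There are $\mathcal C^1$ curves that meet every $\mathcal C^2$ curve in a set of length zero [23]. If $\mu$ is length on such a curve, every Lipschitz function is differentiable along the tangent $\mu$-a.e. Yet $L_\mu=\{0\}$, so Corollary 4.4 provides a convex function whose second epi-derivative, for relative interior subgradients, is infinite in every nonzero direction at almost every point of the curve.

Two questions are left open. The map $\eta$ in Theorem 4.5 depends on $g$, and we have not determined whether it can be chosen from $\mu$ and $x$ alone. Also, Proposition 3.1 uses the fact that $J$ is a gradient, through the uniqueness in Theorem 2.2. We do not know whether (3.6) holds for the resolvent of every maximal monotone mapping, which is the full setting of Mignot's theorem.

## References

1. A. D. Alexandrov, "Almost everywhere existence of the second differential of a convex function and some properties of convex surfaces connected with it," Leningrad State Univ. Annals, Math. Ser. 6 (1939), 3–35 (in Russian).
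2. F. Mignot, "Contrôle dans les inéquations variationelles elliptiques," J. Funct. Anal. 22 (1976), 130–185.
3. R. T. Rockafellar, "Second-order convex analysis," J. Nonlinear Convex Anal. 1 (2000), 1–16.
4. R. T. Rockafellar, "Maximal monotone relations and the second derivatives of nonsmooth functions," Ann. Inst. H. Poincaré Anal. Non Linéaire 2 (1985), 167–184.
5. G. Alberti, "Rank one property for derivatives of functions with bounded variation," Proc. Roy. Soc. Edinburgh Sect. A 123 (1993), 239–274.
6. G. Alberti and A. Marchese, "On the differentiability of Lipschitz functions with respect to measures in the Euclidean space," Geom. Funct. Anal. 26 (2016), 1–66.
7. A. Arroyo-Rabasa, A. Aussedat and G. Bouchitté, "The Monge–Kantorovich tangent bundle to a measure," arXiv:2609.29401 (2026).
8. U. Menne, "Second order rectifiability of integral varifolds of locally bounded first variation," J. Geom. Anal. 23 (2013), 709–763.
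9. M. Santilli, "Second order rectifiability of varifolds of bounded mean curvature," Calc. Var. Partial Differential Equations 60 (2021), article 81.
10. G. Bouchitté, G. Buttazzo and P. Seppecher, "Energies with respect to a measure and applications to low dimensional structures," Calc. Var. Partial Differential Equations 5 (1997), 37–54.
11. D. Serre, "Divergence-free positive symmetric tensors and fluid dynamics," Ann. Inst. H. Poincaré Anal. Non Linéaire 35 (2018), 1209–1234.
12. R. T. Rockafellar and R. J-B Wets, *Variational Analysis*, Springer, Berlin, 1998.
13. A. Figalli, *The Monge–Ampère Equation and Its Applications*, European Mathematical Society, Zürich, 2017.
14. Y. Brenier, "Polar factorization and monotone rearrangement of vector-valued functions," Comm. Pure Appl. Math. 44 (1991), 375–417.
15. R. J. McCann, "Existence and uniqueness of monotone measure-preserving maps," Duke Math. J. 80 (1995), 309–323.
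16. G. Alberti and L. Ambrosio, "A geometrical approach to monotone functions in $\mathbb R^n$," Math. Z. 230 (1999), 259–316.
17. L. Caravenna and S. Daneri, "The disintegration of the Lebesgue measure on the faces of a convex function," J. Funct. Anal. 258 (2010), 3604–3661.
18. G. Alberti, "On the structure of singular sets of convex functions," Calc. Var. Partial Differential Equations 2 (1994), 17–27.
19. H. Federer, *Geometric Measure Theory*, Springer, New York, 1969.
20. G. De Philippis and F. Rindler, "On the structure of $\mathcal A$-free measures and applications," Ann. of Math. 184 (2016), 1017–1039.
21. A. Arroyo-Rabasa, G. De Philippis, J. Hirsch and F. Rindler, "Dimensional estimates and rectifiability for measures satisfying linear PDE constraints," Geom. Funct. Anal. 29 (2019), 639–658.
22. W. K. Allard, "On the first variation of a varifold," Ann. of Math. 95 (1972), 417–491.
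23. R. V. Kohn, "An example concerning approximate differentiation," Indiana Univ. Math. J. 26 (1977), 393–397.
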